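# User-impatience bias in the exact simulation of diffusions: impossibility of removal and the optimal rate

Claude

*Autonomous unpublished manuscript*

*Keywords:* exact simulation; interruptible algorithms; query complexity; rejection sampling; user-impatience bias

A simulation that is restarted whenever it overruns a deadline may return biased samples, even if the algorithm is exact. We ask whether this bias can be removed for scalar diffusions of unit coefficient, by algorithms that learn about the drift through evaluations at points. We prove that it cannot. For a generic smooth perturbation of any non-explosive $C^1$ drift, any given algorithm of this kind is biased at every deadline, even if only the terminal value is requested. We then consider simulation of the path when the drift and its first $r\ge1$ derivatives are bounded by a given constant. The smallest worst-case bias in total variation, under a deadline of $n$ evaluations, is $(n!)^{-(r+1)/2}$ up to factors exponential in $n$. A single exact algorithm attains this rate at all large deadlines.

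## 1. Introduction

Consider the diffusion

$$
dX_t=\alpha(X_t)\,dt+dB_t,\qquad X_0=x,\quad t\in[0,T]. \tag{1}
$$

Beskos and Roberts (2005) and Beskos, Papaspiliopoulos and Roberts (2006) showed how to draw its paths without discretization error, by rejection sampling from Brownian proposals. The running time of their algorithms is random and unbounded. An experimenter who abandons long runs therefore samples the output *conditioned on its arriving in time*. Beskos et al. (2006: Section 4.1) point out this user-impatience bias for the second of their two algorithms, EA1 and EA2, and suggest limiting it by tuning and pilot runs.

For Markov chains the corresponding difficulty has a remedy. Coupling from the past (Propp and Wilson 1996) is subject to the bias, but the algorithm of Fill (1998) is *interruptible*: its output is independent of its running time. Ordinary rejection sampling, with one evaluation of the density per proposal, is also interruptible. It is natural to ask whether diffusions admit such an algorithm and, if not, how small the bias can be made.

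Later work on exact simulation has mainly enlarged its scope; see Beskos et al. (2008), Pollock et al. (2016) and Blanchet and Zhang (2020). Blanchet et al. (2026) obtain finite expected cost for uniformly elliptic multivariate diffusions with bounded $C^1$ coefficients, using only point evaluations, and prove minimax bounds on that cost. Chen et al. (2026) use a Poisson rejection scheme with high-probability bounds on the number of evaluations. Lower bounds on cost do not settle our question, since a slow algorithm may still be interruptible. The closest impossibility result known to us is that of Crank and Fill (2002), for stationary sampling from one passively observed trajectory of a finite chain.

We show that no algorithm based on point evaluations is interruptible on an open set of drifts, even for the single variable $X_T$. For paths we determine the least possible bias, up to exponential factors, when the drift has $r$ bounded derivatives. The lower bound holds even for algorithms that meet the deadline with arbitrarily small positive probability. The upper bound is attained by modifying EA1 in two ways. Unnecessary evaluations are skipped, and an accepted path is held back for a time that depends only on the rejected proposals.

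Several ingredients are borrowed. Lower bounds from bumps with disjoint supports are standard in numerical analysis (Novak 1988). Proposition 1 is a form of the polynomial method for query algorithms (Nisan and Szegedy 1994), which Mahadev and de Wolf (2015) apply to algorithms conditioned on success. Skipping evaluations is the squeeze principle (Devroye 1986). Awan and Rao (2023) use deliberate delays to conceal the running time of rejection samplers.

Section 2 defines the model and examines EA1. Section 3 proves the impossibility theorem, and Section 4 the lower bound on the bias. Section 5 gives the matching algorithm, which Section 6 applies to the logistic growth model. Section 7 discusses what remains open. The longer constructions are in the Appendix.

## 2. Deadlines and black-box algorithms

We call $A\in C^2(\mathbf R)$ a *potential* if (1) with $\alpha=A'$ does not explode. Let $\mathbb Q_A$ be the law of $X$ on $C([0,T],\mathbf R)$, and $\mathbb W$ that of Brownian motion started at $x$. For a constant $k$, put $\phi=(\alpha^2+\alpha')/2-k$. The formulae of Girsanov and Itô give

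$$
\frac{d\mathbb Q_A}{d\mathbb W}(\omega)=\exp\Big\{A(\omega_T)-A(x)-kT-\int_0^T\phi(\omega_t)\,dt\Big\}. \tag{2}
$$

An *evaluation* at $u$ returns $A(u)$ and its derivatives at $u$, up to any fixed order that exists throughout the class of potentials considered. This order may be infinite.

A *black-box algorithm* starts from a random seed whose law does not depend on $A$. At each step it either evaluates $A$ at one point or idles, and it may then halt with an output $Y$. All its decisions are measurable functions of the seed and the answers received. Let $\tau\le\infty$ be the step at which it halts, and write $\mathrm P_A$ for its probabilities. The algorithm may know in advance any bounds valid for the whole class. Computation between evaluations is free, which only strengthens the negative results.

The *target* $\mu_A$ is the law of $X_T$, of the values of $X$ on a finite grid, or of the whole path. A skeleton counts as a path if it can be filled in without further evaluations. The algorithm is *exact* at $A$ if $\tau<\infty$ almost surely and $Y\sim\mu_A$. Its *bias at deadline $n$* is

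$$
\Delta_n(A)=\sup_E\big|\,\mathrm P_A[Y\in E\mid\tau\le n]-\mu_A(E)\,\big|,
$$

with $\Delta_n(A)=1$ if $\mathrm P_A[\tau\le n]=0$. This is the total variation error of a user who restarts every run that exceeds $n$ steps. If the algorithm is exact and interruptible at $A$, then $\Delta_n(A)=0$ for all large $n$.

Both negative results rest on one identity. Given functions $g_1,\dots,g_p$ and $\xi\in\{0,1\}^p$, write $g_\xi=\sum_i\xi_ig_i$ and $|\xi|=\sum_i\xi_i$.

**Proposition 1.** *Let $g_1,\dots,g_p\in C_c^\infty(\mathbf R)$ have disjoint supports, with $p>n$. For every potential $A$, every black-box algorithm and every bounded measurable $f$,*

$$
\sum_{\xi\in\{0,1\}^p}(-1)^{|\xi|}\,\mathrm E_{A+g_\xi}[f(Y);\,\tau\le n]=0. \tag{3}
$$

**Proof.** Fix the seed. When the potential is $A+g_\xi$, at least one support is not visited in the first $n$ steps. Let $i(\xi)$ be the smallest index of such a support. Flipping the coordinate $i(\xi)$ changes none of the first $n$ steps, and so does not change $i(\xi)$. The flip is thus an involution that reverses the sign $(-1)^{|\xi|}$ and preserves $f(Y)\mathbb I[\tau\le n]$. Sum over $\xi$ and integrate over the seed. □

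### 2.1. The bias of EA1

Suppose that $0\le\phi\le M$. EA1 proposes a Brownian path whose law is reweighted by $\exp\{A(\omega_T)\}$. It draws a unit-rate Poisson process on $[0,T]\times[0,M]$ and accepts if no point lies below the graph of $t\mapsto\phi(\omega_t)$. EA2 does the same with $M$ depending on the minimum of $\omega$.

Given the accepted path, its Poisson points form a unit-rate process above the graph (see also Beskos et al. 2008). Their number is therefore Poisson with mean

$$
I(\omega)=\int_0^T\{M-\phi(\omega_t)\}\,dt. \tag{4}
$$

This depends on $\omega$ even when $M$ is constant, so EA1 is also affected. Following Beskos et al. (2006: Section 4), we charge EA1 and EA2 one step per Poisson point. The next result is proved in the Appendix.

**Proposition 2.** *If $0\le\phi\le M$ and $\phi$ is not constant, the bias of EA1 for the path satisfies $\limsup_n\Delta_n(A)^{1/n}>0$.*

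Thus the bias of EA1 decays at most exponentially fast.

## 3. The impossibility of interruptible simulation

Let $\mathcal G$ be the space of smooth functions on $\mathbf R$ that vanish at infinity together with all their derivatives. With uniform convergence of each derivative, it is a separable Fréchet space. Fix a potential $A_0$. By Girsanov's theorem, $A_0+g$ is a potential for every $g\in\mathcal G$. In this section $\nu_g$ denotes the law of $X_T$ under $A_0+g$.

**Theorem 1.** *Take any black-box algorithm with target $X_T$. For all $g$ outside a meagre subset of $\mathcal G$,*

$$
\Delta_n(A_0+g)>0\qquad\text{for every }n.
$$

*In particular, no black-box algorithm is exact and interruptible at $A_0+g$ for all $g$ in a non-empty open subset of $\mathcal G$.*

An unbiased deadline would turn (3) into a linear relation between transition laws. We first rule out such a relation for certain very large perturbations, and then pass to small ones by analyticity. The first step is proved in the Appendix.

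**Proposition 3.** *For each $p$ there are $g^*,g_1,\dots,g_p\in C_c^\infty(\mathbf R)$, with $g_1,\dots,g_p$ of disjoint supports, and intervals $E_\zeta$, $\zeta\in\{0,1\}^p$, such that the matrix $[\nu_{g^*+g_\xi}(E_\zeta)]_{\xi,\zeta}$ is invertible.*

**Proof of Theorem 1.** It suffices to show that $\mathcal U=\{g:\Delta_n(A_0+g)=0\}$ is meagre for each fixed $n$. Apply Proposition 3 with $p=n+1$, and set

$$
D(g,\theta)=\det[\nu_{g+\theta g_\xi}(E_\zeta)]_{\xi,\zeta}.
$$

For $g,h\in\mathcal G$, Girsanov's theorem gives

$$
\nu_{g+zh}(E)=\mathrm E\Big[\mathbb I[X_T\in E]\exp\Big\{z\int_0^Th'(X_t)\,dB_t-\frac{z^2}2\int_0^Th'(X_t)^2dt\Big\}\Big],
$$

where $X$ has potential $A_0+g$. Since $h'$ is bounded, the right side is an entire function of $z$. Pinsker's inequality also gives $|\nu_{g+h}(E)-\nu_g(E)|\le\frac12\sqrt T\,\|h'\|_\infty$. Hence $D$ is continuous, and analytic along every line in $\mathcal G\times\mathbf R$.

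As $D(g^*,1)\ne0$, there are arbitrarily small $\theta>0$ with $D(g^*,\theta)\ne0$. For such $\theta$, the open set $\mathcal D_\theta=\{g:D(g,\theta)\neq0\}$ is dense. Indeed, on any line through $g^*$ the zeros of $D(\cdot,\theta)$ are isolated.

The run of the algorithm is jointly measurable in the seed and $g$. Equality of two laws can be tested on rational intervals, so $\mathcal U$ is a Borel set. Suppose it is not meagre. Then $\mathcal O\setminus\mathcal U$ is meagre for some non-empty open set $\mathcal O$ (Kechris 1995: Section 8).

Choose a non-empty open set $\mathcal O'$ and a small $\theta$ as above such that $\mathcal O'+\theta g_\xi\subset\mathcal O$ for all $\xi$. Translations preserve meagreness. By Baire's theorem, some $g\in\mathcal O'\cap\mathcal D_\theta$ therefore satisfies $g+\theta g_\xi\in\mathcal U$ for all $\xi$. The numbers $q_\xi=\mathrm P_{A_0+g+\theta g_\xi}[\tau\le n]$ are then positive, and (3) becomes

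$$
\sum_\xi(-1)^{|\xi|}q_\xi\,\nu_{g+\theta g_\xi}(E_\zeta)=0\qquad\text{for all }\zeta.
$$

This contradicts $D(g,\theta)\ne0$. □

The theorem also holds for any richer target that includes $X_T$, because discarding part of the output cannot increase the bias.

## 4. A lower bound for the bias

We now assume that $\alpha_0=A_0'$ is bounded on at least one half-line. This covers every drift to which EA1 or EA2 applies. To see this, suppose that $\alpha_0'\le C-\alpha_0^2$ on $[x,\infty)$, with $C>0$. Then $\alpha_0$ decreases wherever it exceeds $\sqrt C$. If it ever fell below $-\sqrt C$, it would reach $-\infty$ within a finite distance. The other half-line follows by reflection.

**Theorem 2.** *Let $\alpha_0$ be bounded on a half-line, let $r\ge1$ be an integer and let $\delta>0$. There are constants $c,C_0,n_0>0$, and for each $n\ge n_0$ a finite set $\mathcal K_n\subset C_c^\infty(\mathbf R)$, with the following properties.*

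1. *Every $g\in\mathcal K_n$ satisfies $\|g^{(j)}\|_\infty\le\delta$ for $0\le j\le r+1$.*
2. *Let the target be the path, or its values at the times $iT/((n+1)J)$, $1\le i\le(n+1)J$, for an integer $J\ge C_0n\log n$. Take any black-box algorithm with $\mathrm P_{A_0+g}[\tau\le n]>0$ for at least one $g\in\mathcal K_n$. Then some $g\in\mathcal K_n$ satisfies*

$$
\mathrm P_{A_0+g}[\tau\le n]>0\qquad\text{and}\qquad\Delta_n(A_0+g)\ge c^n(n!)^{-(r+1)/2}.
$$

The exponent comes from Brownian scaling. A bump in $A$ of width $n^{-1/2}$ may have height of order $n^{-(r+1)/2}$. A path can cross $n+1$ such bumps, one in each time interval of length $T/(n+1)$, at only an exponential cost in probability. The following proposition, proved in the Appendix, turns these crossings into a test function.

**Proposition 4.** *Under the assumptions of Theorem 2, there are $c_0,C_0,n_0>0$ such that the following holds for $n\ge n_0$ and $p=n+1$. There are $g_1,\dots,g_p\in C_c^\infty(\mathbf R)$, with disjoint supports and with $\|g_i^{(j)}\|_\infty\le\delta$ for $0\le j\le r+1$. For each $\xi^*\in\{0,1\}^p$ and each integer $J\ge C_0n\log n$, there is a function $f$ of $(\omega_{iT/(pJ)})_{1\le i\le pJ}$ such that*

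$$
\|f\|_\infty\le H:=\big(p^{(r+1)/2}/c_0\big)^p,\qquad\Big|\int f\,d\mathbb Q_{A_0+g_\xi}-\mathbb I[\xi=\xi^*]\Big|\le2^{-p-1}\quad\text{for all }\xi.
$$

**Proof of Theorem 2.** Let $\mathcal K_n=\{g_\xi:\xi\in\{0,1\}^p\}$ and $q_\xi=\mathrm P_{A_0+g_\xi}[\tau\le n]$. Choose $\xi^*$ to maximize $q_\xi$, so that $q_{\xi^*}>0$, and take the corresponding $f$. Let $\Delta$ be the largest bias among those $\xi$ with $q_\xi>0$. Then

$$
\mathrm E_{A_0+g_\xi}[f(Y);\tau\le n]=q_\xi\big(\mathbb I[\xi=\xi^*]+e_\xi\big),\qquad|e_\xi|\le2^{-p-1}+2H\Delta.
$$

Substitution into (3) gives

$$
q_{\xi^*}\le2^pq_{\xi^*}(2^{-p-1}+2H\Delta).
$$

Hence $\Delta\ge2^{-p-2}/H$. The bound follows from $p^p\le e^pp!\le e^p2^nn!$. □

## 5. An exact algorithm of optimal bias

Fix an integer $r\ge1$ and put $d=r-1$. The algorithm is supplied with constants $k$ and $L\ge0$, and with a non-increasing function $\Lambda:\mathbf R\to[1,\infty)$. We assume that the potential $A\in C^{r+1}$ satisfies three conditions:

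1. $A(u)-A(x)\le L|u-x|$ for all $u$.
2. $0\le\phi(u)\le\Lambda(b)$ whenever $u\ge b$.
3. $|\phi^{(d)}(u)|\le d!\,\Lambda(b)$ whenever $u\ge b$.

Let $\Pi_a$ be the Taylor polynomial of $\phi$ at $a$ of degree $d-1$. One evaluation at $a$ determines it. When $d=0$, we set $\Pi_a=0$ and $|u|^0=1$.

**The held exact algorithm**

1. *Evaluate at $x$. Draw $\omega_T$ from the density proportional to $\exp\{L|u-x|-(u-x)^2/2T\}$, and evaluate at $\omega_T$. Continue with probability $\exp\{A(\omega_T)-A(x)-L|\omega_T-x|\}$; otherwise go to step 1.*
2. *Let $\omega$ be a Brownian bridge from $x$ to $\omega_T$. Draw its minimum $m$ and the time at which it occurs, and set $M=\Lambda(m)$. If $\Lambda$ is constant, the minimum need not be drawn.*
3. *Draw a unit-rate Poisson process on $[0,T]\times[0,M]$, and reveal $\omega$ at the times of its points. Set $a=x$.*
4. *Take the points $(t,v)$ in order of time. For each, put $e=M|\omega_t-a|^d$.*
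   - *If $v>\Pi_a(\omega_t)+e$, pass to the next point.*
   - *If $v<\Pi_a(\omega_t)-e$, go to step 1.*
   - *Otherwise evaluate at $\omega_t$ and set $a=\omega_t$. If $v<\phi(\omega_t)$, go to step 1; if not, pass to the next point.*
5. *Let $S$ be the number of evaluations spent on rejected proposals. Idle, if necessary, until at least $S\log S$ steps have elapsed in total, where $0\log0=0$. Output the skeleton of $\omega$.*

Steps 2 and 3, and any later filling in, use the Brownian and Bessel bridge constructions of Beskos et al. (2006: Sections 2 and 3). They require no evaluations. The purpose of step 5 is to ensure that any path released by time $n$ had almost all of the $n$ steps at its disposal.

**Theorem 3.** *Under conditions 1–3, the held exact algorithm is exact for the path. There are constants $C,n_1$, depending only on $r,k,L,T$, such that for all $n\ge n_1$ and $b\in\mathbf R$,*

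$$
\Delta_n(A)\le\mathbb Q_A\big[\min_t\omega_t<b\big]+\{C\Lambda(b)\}^n(n!)^{-(r+1)/2}. \tag{5}
$$

*If $\Lambda$ is constant, the first term may be omitted, and each moment of $\tau$ is bounded uniformly over the potentials satisfying the conditions.*

**Proof.** *Exactness.* Taylor's theorem gives $|\phi(\omega_t)-\Pi_a(\omega_t)|\le M|\omega_t-a|^d$, because the interval between $a$ and $\omega_t$ lies in $[m,\infty)$. Step 4 therefore rejects precisely when some point lies below the graph of $\phi(\omega_t)$. By (2), a single trial accepts a path in $d\omega$ with probability

$$
\epsilon\,\mathbb Q_A(d\omega),\qquad\epsilon=e^{kT}/\mathrm E\,e^{L|B_T|}>0.
$$

Trials are independent, so the output has law $\mathbb Q_A$.

*The effect of holding.* Let $N$ be the number of evaluations in the accepted trial. The pair consisting of the output and $N$ is independent of $S$, and

$$
\{\tau\le n\}=F\cap\{N\le n-S\},\qquad F=\{S\log S\le n\}.
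$$

For $n\ge3$, the event $F$ implies $S\le2n/\log n$. Otherwise $S>\sqrt n$ as well, and then $S\log S>n$. Put $n'=\lceil n-2n/\log n\rceil$.

Given $F$, the output still has law $\mathbb Q_A$, and the deadline is missed with probability at most $\mathrm P_A[N>n']$. Conditioning on an event changes a law in total variation by at most the probability of the complementary event. Hence

$$
\Delta_n(A)\le\mathrm P_A[N>n']. \tag{6}
$$

*The tail of $N$.* Let $l=n'-1$, which is positive for large $n$. If $N>n'$, then step 4 of the accepted trial makes at least $l$ evaluations. The first $l$ of them occur at Poisson points $(t_i,v_i)$ with $0=t_0<t_1<\dots<t_l$ and

$$
|v_i-\Pi_{\omega_{t_{i-1}}}(\omega_{t_i})|\le M|\omega_{t_i}-\omega_{t_{i-1}}|^d.
$$

Given the accepted path, the points form a Poisson process of intensity at most one. The expected number of such $l$-tuples is therefore at most

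$$
(2M)^l\int_{0<t_1<\dots<t_l<T}\ \prod_{i=1}^l|\omega_{t_i}-\omega_{t_{i-1}}|^d\,dt_1\cdots dt_l. \tag{7}
$$

On $\{m\ge b\}$ we have $M\le\Lambda(b)$. By (2) and conditions 1 and 2, $d\mathbb Q_A/d\mathbb W\le\exp\{L|\omega_T-x|-kT\}$. Bound $|\omega_T-x|$ by the sum of the absolute increments over $t_0,\dots,t_l,T$. These increments are independent under $\mathbb W$, and

$$
\mathrm E\big[|B_s|^de^{L|B_s|}\big]\le C_1s^{d/2}\qquad(s\le T).
$$

With $\gamma=1+d/2=(r+1)/2$, the Dirichlet integral now gives

$$
\mathrm P_A[N>n']\le\mathbb Q_A[m<b]+\epsilon^{-1}\frac{\{2C_1\Lambda(b)T^\gamma\Gamma(\gamma)\}^l}{\Gamma(\gamma l+1)}.
$$

We have $\Gamma(\gamma l+1)\ge(\gamma l/e)^{\gamma l}\ge e^{-\gamma l}(l!)^\gamma$ and $n!/l!\le n^{n-l}\le ne^{2n}$. Together with (6), these bounds prove (5).

*Constant $\Lambda$.* Let $b\to-\infty$ in (5). Each trial makes at most two evaluations plus a Poisson number of mean $\Lambda T$, and the number of trials is geometric with parameter $\epsilon$. Thus $S+N$ has an exponential tail, uniformly in $A$. The moment bounds follow from $\tau=\max\{S+N,\lceil S\log S\rceil\}$. □

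### 5.1. The minimax bias

For $L>0$, define

$$
\mathcal A_r(L)=\{A\in C^{r+1}(\mathbf R):\ \|\alpha^{(j)}\|_\infty\le L,\ 0\le j\le r\}.
$$

With the path as target, let

$$
\Delta_n^*=\inf\ \sup_{A\in\mathcal A_r(L)}\Delta_n(A).
$$

The infimum is over all black-box algorithms. They need not be exact, and they may be designed for the deadline $n$.

**Theorem 4.** *For every integer $r\ge1$ and all $L,T>0$, there are $c,C>0$ such that, for all large $n$,*

$$
c^n(n!)^{-(r+1)/2}\le\Delta_n^*\le C^n(n!)^{-(r+1)/2}.
$$

*The upper bound is attained by the held exact algorithm, which does not depend on $n$ and whose running time has finite moments of all orders.*

**Proof.** For the lower bound, use Theorem 2 with $A_0=0$ and $\delta=L$. If the deadline is never met on $\mathcal K_n$, the bias is one by definition. For the upper bound, conditions 1–3 hold throughout $\mathcal A_r(L)$ with $k=-L/2$ and a constant $\Lambda$ depending only on $r$ and $L$. Apply Theorem 3. □

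The sequence $\Delta_n^*$ is non-increasing, since an algorithm can idle after a given deadline. The shortest deadline compatible with a worst-case bias of $\varepsilon$ is therefore

$$
\Big(\frac2{r+1}+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\varepsilon\to0.
$$

When $r=1$, step 4 evaluates at every point that it examines. The algorithm is then essentially EA1 followed by the holding rule. This rule improves the exponential decay of Proposition 2 to the optimal order $1/n!$, up to exponential factors.

## 6. Application: the logistic growth model

The concern about impatience in Beskos et al. (2006) arose for the model

$$
dV_t=\rho V_t(1-V_t/K)\,dt+\beta V_t\,dB_t,\qquad V_0>0,
$$

with $\rho,K,\beta>0$. The process $X=-\log(V)/\beta$ is of the form (1). For a suitable $k$,

$$
\alpha(u)=\frac\beta2-\frac\rho\beta+\frac{\rho}{\beta K}e^{-\beta u},\qquad\phi(u)=\frac{\rho^2}{2\beta^2}\Big(\frac{e^{-\beta u}}K-1\Big)^2.
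$$

EA2 uses $M=\sup_{u\ge m}\phi(u)$. The drift is bounded on the right half-line, so Theorems 1 and 2 both apply to its perturbations.

The drift is also decreasing and bounded below, which gives condition 1. For each $r$, conditions 2 and 3 hold with $\Lambda(b)=C_r(1+e^{-2\beta b})$. The following comparison is proved in the Appendix.

**Proposition 5.** *Fix the parameters, the starting point and $T$, and let the target be the path.*

(a) *The bias of EA2 is at least $\exp\{-C\sqrt n\,\log^2n\}$, for some $C$ and all large $n$.*

(b) *For $r\ge4$, the bias of the held exact algorithm with the above $\Lambda$ is at most $\exp\{-(\frac{r-3}2-o(1))\,n\log n\}$.*

So the bias of EA2 in this example is not even exponentially small. The rate in (b) is an upper bound, and we do not claim that it is sharp.

## 7. Conclusions

For algorithms that know the drift through point evaluations, user-impatience bias is a property of the simulation problem and cannot be designed away. For paths of diffusions with $r$ bounded drift derivatives, its smallest size is $(n!)^{-(r+1)/2}$ up to exponential factors. Attaining this size requires neither giving up exactness nor knowing the deadline.

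Three limitations should be noted. First, Theorem 1 concerns generic drifts, and does not exclude an interruptible sampler built for a particular parametric model. Second, our running time counts evaluations and idle steps. The lower bounds persist when other operations are charged, but for $r>1$ the upper bound relies on the comparisons in step 4 being free. Third, when only $X_T$ is requested, we have shown that the bias is generically positive and that the upper bound of Theorem 4 applies. We have not determined the optimal rate in that case.

## Appendix

**Proof of Proposition 2.** Let $\epsilon$ be the acceptance probability of one proposal, and $D$ its number of Poisson points. The function $G(z)=\mathrm E[z^D;\text{rejection}]$ is entire and has non-negative coefficients. It is not constant, because rejection has positive probability and requires $D\ge1$. Since $G(1)=1-\epsilon<1$, there is $z_0>1$ with $G(z_0)=1$.

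For bounded $f$ and $|z|<1$, independence of the proposals and (4) give

$$
\sum_{n\ge0}z^n\,\mathrm E_A[f(Y);\tau\le n]=\frac{\epsilon\int f\,e^{(z-1)I}\,d\mathbb Q_A}{(1-z)(1-G(z))}.
$$

Take $f=e^{(z_0-1)I}-\int e^{(z_0-1)I}d\mathbb Q_A$. The functional $I$ is bounded, continuous and non-constant, and $\mathbb Q_A$ has full support among paths started at $x$. The numerator is therefore entire, and at $z_0$ it equals $\epsilon$ times a positive variance.

The right side thus has a pole at $z_0$, so the radius of convergence of the series is at most $z_0$. Since $f$ has mean zero under $\mathbb Q_A$, the $n$th coefficient is at most $2\|f\|_\infty\Delta_n(A)$ in modulus. Hence $\limsup_n\Delta_n(A)^{1/n}\ge1/z_0$. □

**Proof of Proposition 3.** Choose non-zero smooth functions $\chi_1,\dots,\chi_p$, with disjoint compact supports in $(0,T/2)$ and $|\chi_i'|\le1/2$. Since $\int\chi_i'=0$,

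$$
d_i:=\int\Big(\frac1{1+\chi_i'}-1\Big)=\int\frac{(\chi_i')^2}{1+\chi_i'}>0,\qquad\sum_id_i\le T/4.
$$

Multiplying the $\chi_i$ successively by small constants, we may arrange that $d_{i+1}<d_i/2$. The $2^p$ sums $\sum_i\xi_id_i$ are then distinct.

Let $y_\xi$ solve $\dot y=1+\sum_i\xi_i\chi_i'(y)$ with $y(0)=0$. It reaches $T/2$ at time $T/2+\sum_i\xi_id_i<T$, and afterwards moves at unit speed. So it stays in $[0,T]$ up to time $T$, and the values

$$
y_\xi(T)=T-\sum_i\xi_id_i
$$

are distinct. Surround these values by disjoint open intervals $O_\xi$.

For $R>0$, put $g_i(u)=R^2\chi_i((u-x)/R)$ and $E_\zeta=x+RO_\zeta$. Choose $g^*\in C_c^\infty(\mathbf R)$ such that $|A_0'+(g^*)'-R|\le1$ on $[x-R,\,x+R(T+1)]$. Under the potential $A_0+g^*+g_\xi$, and until it leaves $[-1,T+1]$, the process $U=(X-x)/R$ satisfies

$$
dU_t=\Big\{1+\sum_i\xi_i\chi_i'(U_t)+e(U_t)\Big\}dt+R^{-1}dB_t,\qquad|e|\le1/R.
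$$

By Gronwall's inequality, $U\to y_\xi$ uniformly on $[0,T]$, in probability, as $R\to\infty$. The matrix in the statement therefore tends to the identity, and is invertible for large $R$. □

**Proof of Proposition 4.** By reflection and continuity, we may assume that $\alpha_0$ is bounded on $[x-1,\infty)$.

*The bumps.* Take a non-zero smooth $\Psi$ with compact support in $(1,2)$. Its second derivative takes both signs. Choose continuous paths $\gamma^\pm:[0,1]\to[0,3]$ from $0$ to $3$ that spend most of their time at a point where $\pm\Psi''>0$. After multiplying $\Psi$ by a constant, $\pm\int_0^1\Psi''(\gamma_t^\pm)\,dt\ge4$. Fix $\kappa\in(0,1/4)$ so that

$$
\pm\int_0^1\Psi''(z_t)\,dt\ge3\qquad\text{whenever }\|z-\gamma^\pm\|_\infty\le3\kappa. \tag{8}
$$

Put

$$
w=\sqrt{T/p},\qquad x_i=x+3iw,\qquad\eta=c_1w^{r+1},\qquad g_i(u)=\eta\Psi\Big(\frac{u-x_{i-1}}w\Big).
$$

For small $c_1$ and $w\le1$, the derivative bounds hold.

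*One crossing.* Rescale the $i$th segment of the path as

$$
Z_t^i=\frac{\omega_{(i-1+t)T/p}-x_{i-1}}w,\qquad t\in[0,1],
$$

so that $Z_0^1=0$ and $Z_0^{i+1}=Z_1^i-3$. Write $\mathbb Q_\xi=\mathbb Q_{A_0+g_\xi}$. Under $\mathbb Q_\xi$, and while it stays in $(-1,4)$, the process $Z^i$ has unit coefficient and drift

$$
w\alpha_0(x_{i-1}+wz)+\xi_i\eta\Psi'(z).
$$

This depends on $\xi$ only through $\xi_i$. For large $n$ it is at most $\kappa/3$ in modulus. Define

$$
\begin{aligned}
G_i^\pm&=\big\{|Z_0^i|\le\kappa,\ |Z_1^i-3|\le\kappa,\ |Z_t^i-\gamma_t^\pm|\le2\kappa\text{ for }t=0,1/J,\dots,1\big\},\\
E_i^\pm&=G_i^\pm\cap\{\|Z^i-\gamma^\pm\|_\infty\le3\kappa\}.
\end{aligned}
$$

On $E_i^\pm$ the segment stays in $(-1,4)$. For $|z|\le\kappa$, the probability of $E_i^\pm$ given $Z_0^i=z$ therefore depends on $\xi$ only through $j=\xi_i$. Denote it by $\pi_j^\pm$, suppressing $i$ and $z$.

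If the Brownian motion driving $Z^i$ stays within $\kappa/2$ of $\gamma_t^\pm-zt$, then $Z^i$ stays within $\kappa$ of $\gamma_t^\pm+z(1-t)$, and $E_i^\pm$ occurs. Wiener measure has full support, and $z$ ranges over a compact set. Hence $\pi_0^\pm\ge\pi_*>0$, with $\pi_*$ independent of $n,J,i,z$.

On $E_i^\pm$ the function $\Psi$ vanishes at both ends of the segment. By (2), the likelihood ratio of $\xi_i=1$ to $\xi_i=0$ on that event is

$$
\exp\Big\{-\int_0^1\Big(\frac\eta2\Psi''(Z_t^i)+\frac{\eta^2}2\Psi'(Z_t^i)^2+\eta w\,\alpha_0(x_{i-1}+wZ_t^i)\Psi'(Z_t^i)\Big)dt\Big\}.
$$

The last two terms of the integrand are uniformly $o(\eta)$. For large $n$, (8) thus gives $\pi_1^+\le e^{-\eta}\pi_0^+$ and $\pi_1^-\ge e^\eta\pi_0^-$. Consequently

$$
\pi_0^+\pi_1^--\pi_0^-\pi_1^+\ge2\eta\pi_*^2.
$$

By Cramer's rule, there are measurable coefficients $a_i^\pm(z)$, of modulus at most $(2\eta\pi_*^2)^{-1}$, such that

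$$
a_i^+\pi_j^++a_i^-\pi_j^-=\mathbb I[j=\xi_i^*],\qquad j=0,1. \tag{9}
$$

Set $a_i^\pm(z)=0$ for $|z|>\kappa$.

*The test function.* Let

$$
f=\prod_{i=1}^p\Big(a_i^+(Z_0^i)\,\mathbb I[G_i^+]+a_i^-(Z_0^i)\,\mathbb I[G_i^-]\Big),
$$

and let $f^\circ$ be the same product with $E_i^\pm$ in place of $G_i^\pm$. The function $f$ depends only on the grid values. Both functions are bounded by $(\eta\pi_*^2)^{-p}$, which equals $H$ for $c_0=c_1\pi_*^2T^{(r+1)/2}$.

A non-zero $i$th factor forces $|Z_0^{i+1}|\le\kappa$, and $Z_0^1=0$. Applying the Markov property and (9) to the factors in reverse order gives

$$
\int f^\circ\,d\mathbb Q_\xi=\mathbb I[\xi=\xi^*].
$$

It remains to compare $f$ with $f^\circ$. For large $J$, the paths $\gamma^\pm$ oscillate by at most $\kappa/3$ on intervals of length $1/J$. On $G_i^\pm\setminus E_i^\pm$, the distance from $Z^i$ to $\gamma^\pm$ grows from at most $2\kappa$ to $3\kappa$ within one grid interval. Until it reaches $3\kappa$, the drift contributes at most $\kappa/3$. The driving Brownian motion must therefore move by at least $\kappa/3$ in that interval.

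The Gaussian maximal inequality and a union bound give $\mathbb Q_\xi[f\ne f^\circ]\le4pJe^{-\kappa^2J/18}$, and so

$$
\int|f-f^\circ|\,d\mathbb Q_\xi\le8HpJe^{-\kappa^2J/18}.
$$

Since $\log H=O(n\log n)$, this is at most $2^{-p-1}$ for all $J\ge C_0n\log n$, provided $C_0$ is large. □

**Proof of Proposition 5.** (a) For large $n$, choose $b_n<x$ with $\phi(b_n)=3n/T$. Then $x-b_n=O(\log n)$. Let $\gamma$ move linearly from $x$ to $b_n-1$ in time $n^{-1/2}$, return linearly in the same time, and then stay at $x$. Put $F_n=\{\|\omega-\gamma\|_\infty\le1\}$.

On $F_n$ the minimum is at most $b_n$, so $M\ge3n/T$. Also, $\phi(\omega_t)$ is $O(n)$ for $t\le2n^{-1/2}$ and $O(1)$ afterwards. Hence $\int_0^T\phi(\omega_t)\,dt=O(\sqrt n)$, and $I(\omega)\ge2n$ for large $n$.

By (4), $\mathrm P_A[\tau\le n\mid Y=\omega]\to0$ uniformly over $\omega\in F_n$, whereas $\mathrm P_A[\tau\le n]\to1$. It follows that $\Delta_n(A)\ge\frac12\mathbb Q_A(F_n)$ for large $n$.

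By (2), $\mathbb Q_A(F_n)\ge e^{-O(\sqrt n)}\,\mathbb W(F_n)$. The Cameron–Martin formula and the symmetry of Brownian motion give

$$
\mathbb W(F_n)\ge\exp\Big\{-\frac12\int_0^T\dot\gamma_t^2\,dt\Big\}\,\mathrm P\Big[\sup_{t\le T}|B_t|\le1\Big].
$$

Finally, $\int_0^T\dot\gamma_t^2\,dt=O(\sqrt n\log^2n)$.

(b) Fix $0<\theta<2\rho/(K\beta^2)$. The generator of $V$ maps $e^{\theta v}$ to

$$
\theta e^{\theta v}\{\rho v-(\rho/K-\theta\beta^2/2)v^2\},
$$

which is bounded above on $(0,\infty)$. Dynkin's formula, stopped at the first passage above a level $y$, gives $\mathrm P[\sup_{t\le T}V_t>y]\le Ce^{-\theta y}$.

Use (5) with $e^{-\beta b}=n\log^2n$. The first term is at most $Ce^{-\theta n\log^2n}$. The second is at most

$$
(Cn^2\log^4n)^n(n!)^{-(r+1)/2}=\exp\Big\{-\Big(\frac{r-3}2-o(1)\Big)n\log n\Big\}.\qquad\square
$$
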